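# Good Incentives Can Be Undecidable When the Causal Model Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller, Milli, and Hardt showed that deciding whether some classifier incentivizes improvement is at least as hard as causal inference. We determine how much harder it can be when classifiers are deterministic and binary, and all individuals choose from one finite menu of actions. The causal model is fixed and known, so the menu is the only input. First, in a linear model with Laplace noise and three features, two of them visible to the classifier, the problem is equivalent to the halting problem. With four features, the same holds if the classifier must be monotone, or if it sees every feature. Second, in a three-variable Gaussian chain with one visible feature, approximating the best improvement to inverse-polynomial accuracy is NEXP-complete. Both results come from a construction by which one menu enforces an arbitrary local rule on the acceptance region.

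## 1 Introduction

An employer screens candidates with two tests. Candidates prepare by choosing from a list of courses. Each course has a price, changes the two scores, and changes the candidate's real skill. A candidate takes the cheapest course that gets her hired. Is there a hiring rule that raises average skill?

This is an instance of the *Good Incentives problem* of Miller et al. (2019). They prove that, under a manipulability assumption, an oracle for it orients the edges of a causal graph. They also argue that earlier work on incentives hides a difficult step by assuming that the good actions are known.

Their reduction leaves open how much difficulty remains once that step is done. One might expect little. For a single agent, Kleinberg and Raghavan (2019) show that linear mechanisms incentivize whatever monotone mechanisms can. Known hardness results for populations, such as those of Ahmadi et al. (2022), are NP-hardness results for finite lists of agents.

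We give the decision-maker the graph, the structural equations, and the noise distributions. We also give all individuals the same costs, with finitely many affordable actions. As in the original problem, classifiers are deterministic and binary.

**The exact problem.** In a fixed linear model with Laplace noise, two visible features, and one hidden cause, Good Incentives is equivalent to the halting problem (Theorem 4.1). This is tight in two respects. The problem is semidecidable, so it can be no harder, and it becomes decidable if one visible feature is removed. In two models with four features, the equivalence persists for monotone classifiers and for classifiers that see everything.

These models are linear and non-Gaussian, so their graphs and coefficients are identifiable from the joint distribution (Shimizu et al., 2006). The effect of any action is a one-line calculation. The reduction of Miller et al. therefore has no converse: no algorithm decides Good Incentives from this causal information.

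**The approximate problem.** The undecidability proof uses exact cancellations, and the improvement at stake can be minute. Hardness survives without these features. Take the chain in Figure 2 of Miller et al., with Gaussian noise and effects in $[-1,1]$. Distinguishing a best improvement of at least $1/N$ from one of at most $2^{-N}$, with $N$ in unary, is NEXP-complete (Theorem 5.1). Since $\mathrm{P}\ne\mathrm{NEXP}$, this rules out polynomial-time algorithms unconditionally.

These are worst-case results over menus. They do not cover convex costs, real-valued scores, or constant additive error.

## 2 Background

We use the framework of Miller et al. (2019). A structural causal model generates features $X$ and a label $Y$. The classifier reads a subvector $Z\in\mathbb R^d$ of *visible* features and accepts when it lies in a Borel set $S$. An individual with features $x$ chooses the action $a$ that maximizes $f(x+a)-c(a)$, where $f\in\{0,1\}$ is the decision. Her new label results from the intervention $X_i:=x_i+a_i$ on the coordinates with $a_i\neq0$.

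In a linear model, the resulting change in $Y$ is the same for everyone. We call it the *effect* $w$ of the action. We call the visible part $u$ of the action its *displacement*.

**Definition 2.1 (Menu).** A menu is a list of distinct rational actions $a_0=0,a_1,\dots,a_m$. Action $a_i$ costs $i/(m+1)$, and every other action costs $2$.

Best responses are unique. An individual with visible features $z$ takes the first action with $z+u_i\in S$, and takes $a_0$ if there is none. Let $g_S(z)$ be the effect of her action, and let $Z$ have law $\mu$ and density $p$. The *improvement* and its optimum are
$$I(S)=\int g_S(z)\,p(z)\,dz,\qquad \mathrm{OPT}=\sup_S I(S).$$

**Definition 2.2 (Good Incentives for menus).** Fix a model. Given a menu, decide whether $I(S)>0$ for some $S$.

We use four models. All noise terms are independent, and a variable with no listed equation equals its own noise. Laplace noise has density proportional to $2^{-|t|}$.

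| Model | Visible | Hidden | Equations | Noise |
|---|---|---|---|---|
| $\mathcal M_{\rm hid}$ | $Z_1,Z_2$ | $H$ | $Y:=Z_1+Z_2+H+U_Y$ | Laplace |
| $\mathcal M_{\rm mon}$ | $Z_1,Z_2,Z_3$ | $H$ | the same, and $Z_3:=-Z_1-Z_2+U_3$ | Laplace |
| $\mathcal M_{\rm vis}$ | $Z_1,Z_2,V_1,V_2$ | none | $V_2:=-2V_1+U_V$, $\ Y:=V_1+V_2+U_Y$ | Laplace |
| $\mathcal M_{\rm gau}$ | $Z$ | $H$ | $Y:=H+U_Y$, $\ Z:=Y+U_Z$ | $\mathcal N(0,1)$ |

In the models containing $H$, any rational displacement can be paired with any rational effect by choosing the change in $H$. There we specify a menu by its pairs $(u_i,w_i)$.

Throughout, $|u|$ is the $\ell_1$ norm, $e=e_1$ is the first basis vector, and $\mathbb N$ includes $0$. We write $T-B=\{z:(z+B)\cap T\ne\emptyset\}$.

## 3 One menu can enforce any local rule

### 3.1 Local functionals

Let $Q\subset\mathbb N^d$ be a finite *window* containing $0$. A *local functional* is a map
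$$\Phi(T)=\sum_{k=1}^K\gamma_k\,\mu(T-B_k),\qquad \emptyset\ne B_k\subseteq Q,\quad \gamma_k\in\mathbb Q. \tag{1}$$

Let $\varphi(z)$ be any rational-valued function of the bits $t_b=\mathbb 1[z+b\in T]$, $b\in Q$, that vanishes when all bits are zero. Then $\int\varphi\,d\mu$ is a local functional. To see this, expand $\varphi$ in monomials and use
$$\prod_{b\in B}t_b=\sum_{\emptyset\neq B'\subseteq B}(-1)^{|B'|+1}\max_{b\in B'}t_b. \tag{2}$$

### 3.2 The simulation lemma

We would like to devote one block of actions to each term of (1). The obstacle is that individuals stop at their first success, so a classifier can use an early block to shield them from a later, harmful one. We prevent this with a deposit. The cheapest nonzero action is very harmful, and the last blocks refund the harm only where no shielding has occurred.

In this section, $\mu$ is either the product Laplace law, with $\lambda=2$, or Lebesgue measure, with $\lambda=1$ and all sets bounded. In both cases,
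$$p(z-u)\le\lambda^{|u|}p(z)\quad\text{for all }z,u. \tag{3}$$

**Lemma 3.1.** *Let $\Phi$ be as in (1), with $Q\subset L\mathbb N^d$ for an integer $L\ge K+|Q|+2$. One can construct a menu with distinct displacements in $\mathbb N^d$ such that:*

1. *For every $S$, we have $I(S)\le\Phi(T)$, where $T=(S-e)\setminus S$.*
2. *Suppose $T\subseteq L\mathbb Z^d+[0,1)^d$, and $p(y-u)=\lambda^{|u|}p(y)$ for all $y\in T$ and all displacements $u$. Then $I(T+e)=\Phi(T)$.*

*Proof.* Let $J=K+|Q|$ and $\Gamma=\sum_{k\le K}|\gamma_k|$. Enumerate $Q=\{b_{K+1},\dots,b_J\}$. For $K<j\le J$, put $B_j=\{b_j\}$ and $\gamma_j=\Gamma$.

The displacements are the elements of the disjoint blocks $Q+ie$, $0\le i\le J+1$, in the following order.

- First comes $0$, and then $e$, which has effect $-\Gamma\sum_{b\in Q}\lambda^{|b|}$.
- Next comes the rest of $Q\cup(Q+e)$, with effect $0$.
- Then, for $k=1,\dots,J$, comes the block $Q+(k+1)e$. Its elements $B_k+(k+1)e$ are listed first and have effect $\gamma_k\lambda^{-k}$. The others have effect $0$.

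The set of individuals taking $e$ is $T=(S-e)\setminus S$. Let $E_k$ be the set taking an action in $B_k+(k+1)e$, and define
$$h_k(z)=\lambda^{-k}p(z-ke)\,\mathbb 1[z-ke\in E_k],$$
so that $\int h_k=\lambda^{-k}\mu(E_k)$. We make two observations.

*(a) We have $h_k\le p$, and $h_k$ vanishes outside $T-B_k$.* The inequality is (3). If $z-ke\in E_k$, then $z+b+e\in S$ for some $b\in B_k$. The earlier action $b+ke$ failed, so $z+b\notin S$. Hence $z+b\in T$.

*(b) If $k\le K<j$ and $b_j\in B_k$, then $h_j\le h_k$.* Suppose $z-je\in E_j$. Then $z+b_j+e\in S$, and $z+Q-ie$ misses $S$ for $0\le i\le j$. So the individual at $z-ke$ fails in every block before $Q+(k+1)e$, while her action $b_j+(k+1)e$ succeeds. Thus $z-ke\in E_k$, and (3) gives $h_j(z)\le h_k(z)$.

Define the deficits
$$\delta_k=\int_{T-B_k}(p-h_k)=\mu(T-B_k)-\lambda^{-k}\mu(E_k),\qquad \delta=\sum_{j>K}\delta_j.$$
They are nonnegative by (a). For $k\le K$, observation (b) gives
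$$\delta_k\le\sum_{j:\,b_j\in B_k}\int_{T-b_j}(p-h_j)\le\delta.$$
Summing the effects of all actions,
$$I(S)=\Phi(T)-\Big(\sum_{k\le K}\gamma_k\delta_k+\Gamma\delta\Big)-\Gamma\sum_{b\in Q}\big(\lambda^{|b|}\mu(T)-\mu(T-b)\big). \tag{4}$$
Both subtracted terms are nonnegative, which proves part 1.

For part 2, let $S=T+e$. Then $(S-e)\setminus S=T$. An individual at $z$ can succeed in block $Q+ie$ only if $\lfloor z_1\rfloor+i-1\equiv0\pmod L$, and this holds for at most one block. Therefore $E_k=T-B_k-ke$. The hypothesis on $p$ now makes both subtracted terms in (4) zero. □

### 3.3 Writing words in a set

Fix a word length $s$ and an offset $o\in L\mathbb N^d$. Put $P=2s+3$ and $G=LP$. Call $z$ a *site* of $T$ if both $z+o$ and $z+o+Le$ lie in $T$. The *word* at any point $z$ consists of the bits
$$\mathbb 1[z+o+(2i+1)Le\in T],\qquad i=1,\dots,s.$$

Suppose words are prescribed at finitely many points of $G\mathbb Z^d$. Let $F\subset L\mathbb Z^d$ contain, for each such point, its two site markers and the positions of its $1$-bits. Only the two markers of a site differ by $Le$. Hence, for $A\subseteq[0,1)^d$, the sites of $T=F+A$ are exactly the prescribed points shifted by elements of $A$, and they carry the prescribed words.

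## 4 Good incentives can be as hard as the halting problem

A classifier is *monotone* if increasing visible features never turns acceptance into rejection.

**Theorem 4.1.** *Good Incentives for menus is equivalent to the halting problem, under computable many-one reductions, in each of these settings:*

1. *in $\mathcal M_{\rm hid}$;*
2. *in $\mathcal M_{\rm mon}$, when only monotone classifiers are allowed;*
3. *in $\mathcal M_{\rm vis}$, where the classifier sees every feature.*

We prove the three lower bounds in turn, and then the upper bound.

### 4.1 A reduction from tiling

A Wang tile is a unit square with colored edges. The *rectangle problem* asks whether copies of finitely many given tiles can fill some rectangle, without rotation, so that adjacent edges match and exactly the outer edges are white. The halting problem many-one reduces to it by the standard encoding in which rows are successive configurations of a Turing machine (see van Emde Boas, 1997; Giammarresi and Restivo, 1997).

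**Proposition 4.1.** *From a tile set one can compute a menu for $\mathcal M_{\rm hid}$, with integer displacements and effects, such that:*

1. *If no rectangle can be tiled, then $I(S)\le0$ for all $S$.*
2. *Otherwise, there is a finite $F\subset\mathbb Z^2$ with $I(F+A)>0$ for every Borel $A\subseteq[0,1)^2$ of positive area.*

*Proof.* Encode tiles by words of length $s$. Take $Q=L\{0,\dots,3P\}^2$, let the $B_k$ be all its nonempty subsets, and set $L=K+|Q|+2$. The numbers $K$ and $|Q|$ depend only on $s$, so this is not circular. Put $o=(G,G)$.

A tile *fits to the left* of another if their shared edge matches, they agree on whether the top edge is white, and they agree on whether the bottom edge is white. Define *fits below* symmetrically. A site $z$ is *faulty* if any of the following holds:

- Its word is not a tile.
- Its left edge is not white, and $z-Ge_1$ is not a site whose tile fits to the left.
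- Its bottom edge is not white, and $z-Ge_2$ is not a site whose tile fits below.

A *corner* is a site whose tile has white top and right edges. With $C=5\cdot16^G$, define
$$\Phi(T)=\mu(\text{corners})-C\mu(\text{faulty sites})-C\big[4^G\mu(\text{sites})-\mu(\text{sites}-o)\big].$$
Membership of $z$ in each of these four sets is determined by $T\cap(z+Q)$, and fails if that intersection is empty. So $\Phi$ is a local functional. Take the menu of Lemma 3.1. Multiplying its effects by a positive integer makes them integers without changing any signs, so we analyze it unscaled.

The bracket is the integral of $4^Gp(z)-p(z-o)$ over the sites. This integrand is nonnegative and vanishes on $[G,\infty)^2$. If a coordinate of $z$ is negative, then $p(z-o)\le p(z)$, so the integrand is at least $p(z)$. Call a site *bad* if it is faulty or lies outside $[0,\infty)^2$. Then
$$\Phi(T)\le\mu(\text{corners})-C\mu(\text{bad sites}). \tag{5}$$

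*Suppose no rectangle can be tiled.* Start at a corner. From every site reached that is not bad, move across its left edge and its bottom edge whenever these are not white. We claim that a bad site is reached.

Suppose not. All reached sites then lie in $[0,\infty)^2$, so the exploration is finite. Moving left from the corner produces a matched row with white top edges, whose only white vertical edges are its two ends. Its bottom edges are all white or all non-white.

In the second case, a full row of sites lies below it, with matching top edges and the same pattern of white vertical edges. These sites are not faulty, so they match one another, and their bottom edges are again all white or all non-white. Continuing downward yields a tiled rectangle, a contradiction.

The first bad site on a path is either the corner itself or one step from a site in $[0,\infty)^2$. So every corner is bad, or equals $y+G(i,j)$ for some bad $y\in[-G,\infty)^2$ and $i,j\ge0$. For such $y$,
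$$p\big(y+G(i,j)\big)\le16^G\,2^{-i-j}\,p(y).$$
Summing over $i$ and $j$ gives $\mu(\text{corners})\le(1+4\cdot16^G)\,\mu(\text{bad sites})$. By (5), $\Phi(T)\le0$ for every $T$. Lemma 3.1 gives $I(S)\le0$ for every $S$.

*Suppose a rectangle can be tiled.* Write its tiles at adjacent points of $G\mathbb Z^2$ as in Section 3.3, obtaining a set $F_0$. Place it so that all sites lie in $[G,\infty)^2$ and every point of $F_0$ dominates every displacement coordinatewise.

For $T=F_0+A$, no site is faulty, the bracket vanishes, and the corners have positive measure. Part 2 of Lemma 3.1 gives $I(T+e)=\Phi(T)>0$. Take $F=F_0+e$. □

This proves the first lower bound of Theorem 4.1. In the next two subsections, $(u_i,w_i)_{i=0}^m$, $g$, and $I$ refer to this planar menu, and $W=\max_i|w_i|\ge1$. Primes refer to the new menus, and $\mu$ is the law of the visible features in the new model.

### 4.2 Monotone classifiers

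In $\mathcal M_{\rm mon}$, use the coordinates $z=(z_1,z_2)$ and $t=z_1+z_2+z_3$. All three are independent and Laplace. The new menu lists $0$, then $(0,-\tfrac12)$ with effect $-3W$, and then $(u_i,\tfrac12)$ with effect $w_i$ for $i=0,\dots,m$.

Given $S$, let $S_t=\{z:(z,t)\in S\}$, and let $D$ be the set of individuals taking $(0,-\tfrac12)$. We claim that
$$g'_S(z,t)\le g_{S_{t+1/2}}(z)-2W\,\mathbb 1_D(z,t)+W\,\mathbb 1_D(z,t+\tfrac12). \tag{6}$$
There are four cases.

- If $(z,t)\notin S\cup D$, the two effects are equal.
- If $(z,t)$ and $(z,t+\frac12)$ both lie in $S$, both effects are zero.
- If $(z,t)\in S$ and $(z,t+\frac12)\notin S$, then the left side is zero and $(z,t+\frac12)\in D$.
- If $(z,t)\in D$, the left side is $-3W$.

A shift by $\frac12$ changes the density by a factor of at most $2$. Integrating (6) therefore gives $I'(S)\le\mathbb E_t\,I(S_{t+1/2})$, with equality if $D$ is empty. If no rectangle can be tiled, no classifier incentivizes improvement.

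Otherwise, take $F$ from Proposition 4.1. Accept $(z_1,z_2,z_3)$ if $t\ge\frac12$, or if it dominates $(y_1,y_2,-y_1-y_2)$ for some $y\in F$. This classifier is monotone. Its slices are empty for $t<0$ and equal $\mathbb R^2$ for $t\ge\frac12$, and such slices have $I=0$. For $0\le t<\frac12$,
$$S_t=F+\{a\ge0:\ a_1+a_2\le t\}.$$
The slices increase with $t$, so $D$ is empty. Since $I(S_t)>0$ for $0<t<\frac12$, we get $I'(S)>0$. This proves the second lower bound.

### 4.3 Classifiers that see every feature

In $\mathcal M_{\rm vis}$, the direct and total effects of $V_1$ have opposite signs. We use this to penalize any classifier that reacts to certain changes in $V=(V_1,V_2)$. The argument uses the convention of Miller et al. that the classifier is evaluated at $x+a$.

For a rational $\eta\in(0,\frac12]$, consider the following changes to $V$:
$$r_1=(4,0),\qquad r_2=(-2,1+\eta),\qquad r_3=(-2,-1-\eta).$$
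They sum to zero. Under $r_1$ the mediator $V_2$ responds, so the effect is $-4$. The other two effects are $-1+\eta$ and $-3-\eta$. All three are at most $-\frac12$.

Let $r=r_1+4r_2=(-4,4+4\eta)$. Then $-r=3r_1+4r_3$, and $wr$ has effect $4\eta w$ for every integer $w$. The new menu lists $0$, then $(0,r_1),(0,r_2),(0,r_3)$, and then $(u_i,w_ir)$ for $i=1,\dots,m$.

For a cylinder we have $I'(S\times\mathbb R^2)=4\eta I(S)$. So improvement is possible if a rectangle can be tiled.

For the converse, fix $S\subseteq\mathbb R^4$ with slices $S_v=\{z:(z,v)\in S\}$. Let $D$ be the set of individuals taking one of the actions $(0,r_j)$. Let $\Omega\supseteq D$ be the set of $x$ such that $x+(u_i,\sigma)\in D$ for some $0\le i\le m$ and some sum $\sigma$ of at most $12W$ of the $r_j$.

A closed walk of at most $12W$ steps $(0,r_j)$ passes through both $x+(u_i,0)$ and $x+(u_i,w_ir)$. If exactly one of these two points is in $S$, some step of the walk enters $S$, and that step starts in $D$. So for $x\notin\Omega$, the two points are classified alike for every $i$. It follows that, for all $x=(z,v)$,
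$$g'_S(x)\le4\eta\,g_{S_v}(z)+8\eta W\,\mathbb 1_\Omega(x)-\tfrac12\mathbb 1_D(x).$$

A shift by $a$ changes the density of $(Z,V)$ by a factor of at most $8^{|a|}$. Hence $\mu(\Omega)\le C'\mu(D)$, where
$$C'=(m+1)(12W+1)^3\,8^{48W+\max_i|u_i|}$$
does not depend on $\eta$. Choose $\eta=1/(16WC')$. Since $Z$ and $V$ are independent, $I'(S)\le4\eta\,\mathbb E_V I(S_V)$. This is at most $0$ if no rectangle can be tiled, which proves the third lower bound.

### 4.4 The lower bound is tight

To finish the proof of Theorem 4.1, we show that all three problems are semidecidable. For any menu with effects bounded by $W$,
$$|I(S)-I(S')|\le2W\sum_i\mu\big((S\triangle S')-u_i\big).$$
So if some $S$ has $I(S)>0$, then some finite union of rational boxes does too. If $S$ is monotone, its boundary is a null set, and finitely many rational upper orthants suffice instead. For such sets, $I$ can be computed to any precision. Enumerating sets and precisions finds a positive value whenever one exists. □

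The first part of the theorem also needs both of its visible features.

**Proposition 4.2.** *If $Z_2$ is deleted from $\mathcal M_{\rm hid}$, Good Incentives for menus is decidable.*

*Proof.* Write the displacements as $k_i/q$ with integers $|k_i|\le R$. The problem splits over the cosets $\{\theta+k/q:k\in\mathbb Z\}$, for $\theta\in[0,1/q)$. With $\beta=2^{-1/q}$, point $k$ has weight proportional to $2^{-\theta}\beta^k$ if $k\ge0$, and to $2^\theta\beta^{-k}$ if $k<0$.

Fix the decisions $\omega$ at the points $-R\le k<R$. The two half-lines then decouple. Each is a deterministic discounted control problem whose state is the last $2R$ decisions. Their values $A_\omega$ and $B_\omega$ are attained by stationary policies, so they are computable algebraic numbers.

The optimum on the coset is proportional to $\max_\omega(2^{-\theta}A_\omega+2^\theta B_\omega)$. Thus $\mathrm{OPT}>0$ exactly when $A_\omega+4^\theta B_\omega>0$ for some $\omega$ and some $\theta\in\{0,1/q\}$. This condition is decidable. □

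## 5 Approximate incentive design can be NEXP-complete

**Theorem 5.1.** *In $\mathcal M_{\rm gau}$, the following promise problem is NEXP-complete under polynomial-time many-one reductions. Given a menu with effects in $[-1,1]$, written in binary, and an integer $N\geq 1$ in unary, decide whether $\mathrm{OPT}\ge1/N$ or $\mathrm{OPT}\le2^{-N}$.*

A single faulty tile can spoil a tiling, so tilings do not directly give such a gap. We replace them with a probabilistically checkable proof whose checks look the same from every position.

### 5.1 A position-independent verifier

We use the following form of the main theorem of Ben-Sasson and Viola (2014).

**Theorem 5.2 (Ben-Sasson and Viola).** *For every language in NEXP, a polynomial-time algorithm maps an input to a 3CNF $\psi$ on $t$ variables and maps $q_1,\dots,q_t:\{0,1\}^r\to\{0,1\}^{r'}$. Each output bit of each $q_k$ is a constant, an input bit, or a negated input bit. On yes-instances, some $\pi:\{0,1\}^{r'}\to\{0,1\}$ satisfies $\psi(\pi(q_1(y)),\dots,\pi(q_t(y)))$ for all $y$. On no-instances, every $\pi$ satisfies it for at most half of all $y$.*

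Write $y^j$ for $y$ with bit $j$ flipped. An *assignment* places an $s$-bit word at each vertex of $\{0,1\}^r$. A *cube system* is a list of constraints, each on at most three bits of the words at $y,y^1,\dots,y^r$. The same list is imposed at every $y$, and $y$ is *violated* if some constraint fails there.

**Lemma 5.1.** *For every language in NEXP, a polynomial-time algorithm produces a cube system and a polynomially bounded integer $1/\eta$ with the following properties. On yes-instances, some assignment violates no vertex. On no-instances, every assignment violates at least an $\eta$ fraction of the vertices.*

*Proof.* We use the following fact.

$(*)$ Suppose $\Pr_y[h(y)\ne h(y^j)]\le\varepsilon$ for all $j$ in some set of coordinates. Then, outside a fraction $r\varepsilon$ of the cube, $h$ agrees with a function that ignores those coordinates.

To prove $(*)$, resample the coordinates one at a time, and then fix their new values by averaging.

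For now, allow the constraints to be polynomial-size circuits that may also read $y$. View each $q_k$ as an affine map over $\mathbb F_2$ with range $R_k$, and order the maps by nondecreasing rank.

For $k<l$ with $R_k\cap R_l\neq\emptyset$, there is an affine bijection $\sigma_{kl}$ of the cube such that
$$q_k(\sigma_{kl}(y))=q_l(y)\quad\text{whenever }q_l(y)\in R_k.$$
Indeed, the fibers of $q_l$ have dimension at most that of the fibers of $q_k$. So $q_l^{-1}(R_k\cap R_l)$ injects affinely, fiber by fiber, into $q_k^{-1}(R_k\cap R_l)$, and this injection extends to a bijection.

Gaussian elimination finds $\sigma_{kl}$ and factors it as $\tau_1\circ\dots\circ\tau_n$ with $n=O(r^2)$. Each $\tau_i$ flips a bit or adds one bit to another. It is therefore a bijection that sends each vertex to itself or to a neighbor.

The word at $y$ holds bits $x_1(y),\dots,x_t(y)$. For each pair $k<l$ as above, it also holds bits $\xi_1(y),\dots,\xi_n(y)$, and we write $\xi_0=x_k$. The constraints at $y$ are:

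- $\psi(x_1(y),\dots,x_t(y))$ holds.
- $x_k(y)=x_k(y^j)$ whenever $q_k$ ignores bit $j$.
- For each pair, $\xi_i(y)=\xi_{i-1}(\tau_i(y))$ for $1\le i\le n$.
- For each pair, $\xi_n(y)=x_l(y)$ if $q_l(y)\in R_k$.

On a yes-instance, $x_k=\pi\circ q_k$ and the induced $\xi_i$ satisfy all constraints.

Conversely, suppose an $\varepsilon$ fraction of the vertices is violated. The value $q_k(y)$ determines the bits that $q_k$ reads. So by $(*)$, each $x_k$ agrees with some $\pi_k\circ q_k$ outside a fraction $r\varepsilon$. Since the $\tau_i$ are bijections, for each pair $k<l$ and all but an $O(r^2\varepsilon)$ fraction of $y$,
$$q_l(y)\in R_k\ \Longrightarrow\ x_l(y)=x_k(\sigma_{kl}(y))=\pi_k(q_l(y)).$$
Define $\pi(i)=\pi_k(i)$ for the least $k$ with $i\in R_k$, and arbitrarily elsewhere. By a union bound, $\pi$ is rejected with probability $O(t^2r^2\varepsilon)$. On a no-instance, this forces $\varepsilon=\Omega(1/(tr)^2)$.

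Next we remove the access to $y$. Add $r$ address bits $\alpha(y)$ to each word, require $\alpha(y^j)=\alpha(y)^j$ for all $j$, and let the constraints read $\alpha(y)$ in place of $y$. Suppose an $\varepsilon$ fraction is now violated. By $(*)$, $\alpha(y)\oplus y$ equals a constant outside a fraction $r\varepsilon$. Translating the assignment by that constant gives one that violates the previous system on at most a fraction $(r+1)\varepsilon$.

Finally, the conjunction of the constraints at $y$ is a polynomial-size circuit. Store its gate values in the word at $y$. Check each gate, and the output, by a constraint on at most three bits. □

### 5.2 From the verifier to a menu

*Proof of Theorem 5.1.* Take a cube system from Lemma 5.1, with $M$ constraints. We first work with Lebesgue measure on $\mathbb R$, and then pass to the Gaussian.

**The local rule.** Let $\kappa=2r+rs+M$ and $n=8r\kappa/\eta$. In the notation of Section 3.3, put $G_j=Gn^{j-1}$ for $j=1,\dots,r$, and $o=G_r$. Let $v(z)\le\kappa$ be the total number of:

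- points among the $z\pm G_j$ that are not sites;
- pairs $(i,j)$ for which the words at $z+G_j$ and $z-G_j$ differ in bit $i$;
- constraints that fail on the words at $z,z+G_1,\dots,z+G_r$.

Define
$$\varphi(z)=\mathbb 1[z\text{ is a site}]\,\big(1-2v(z)/\eta\big),\qquad\Phi(T)=\int\varphi(z)\,dz.$$
The function $\varphi$ is a polynomial of degree at most five, without constant term, in polynomially many bits of $T$. Let $Q$ consist of $0$ and the offsets of these bits. By (2), the quantities $K$, $|Q|$, and $\sum|\gamma_k|$ are polynomially bounded and independent of $L$.

Set $L=K+|Q|+2$ and apply Lemma 3.1 with $\lambda=1$. The menu is computed in polynomial time. Its effects are bounded by a polynomially bounded integer $W$, and its displacements lie in $[0,\Lambda]$, where $\Lambda=Gn^r$.

**No-instances.** Fix a bounded $T$ and a point $z_0$. The words at the points $z_0+\sum_jy_jG_j$, for $y\in\{0,1\}^r$, form an assignment. A site among these points with $v=0$ is an unviolated vertex. Let $a$ be the fraction of these points that are sites. We claim that the sum of $v$ over those sites is at least $2^ra\eta/2$.

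If $a\ge1-\eta/2$, then at least an $\eta/2$ fraction of the vertices are violated sites, which suffices. Otherwise, the Poincaré inequality on the cube gives at least $2^{r+1}a(1-a)\ge2^ra\eta$ edges from sites to non-sites. Each contributes $1$ to $v$.

Hence $\varphi$ has nonpositive sum over every such cube. Integrating over $z_0$ gives $\Phi(T)\le0$. By Lemma 3.1,
$$\int g_S(z)\,dz\le0\quad\text{for every bounded }S. \tag{7}$$

**Yes-instances.** For $0\le k<n^r$, put a site at $Gk$. Give it the word that the satisfying assignment places at the vector of parities of the base-$n$ digits of $k$. If no digit equals $0$ or $n-1$, then $v=0$. At most a fraction $2r/n$ of the sites fail this condition, so the average of $\varphi$ over the sites is at least $1-(2\kappa/\eta)(2r/n)=\frac12$.

Take $A=[0,1)$ in Section 3.3. Lemma 3.1 gives a set $S_0\subset[0,2\Lambda)$ with $\int g_{S_0}\ge n^r/2$. For $S=S_0+3\Lambda\mathbb Z$, no individual can reach two copies of $S_0$. So $g_S$ has period $3\Lambda$ and mean at least $1/(6G)$.

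**The Gaussian population.** Let $N=12GW$ and $\rho=2^{-N}/6$. Divide the effects by $W$, and rescale the line by $\rho/\Lambda$, so that the displacements lie in $[0,\rho]$. The density $p$ of $Z$ is at most $1$, and its superlevel sets $\mathcal J_h=\{p\ge h\}$ are bounded intervals or empty. We have
$$I(S)=\int_0^1\int_{\mathcal J_h}g_S(z)\,dz\,dh,\qquad\int_0^1\operatorname{length}(\mathcal J_h)\,dh=1.$$

On a no-instance, let $\mathcal J=[\alpha,\beta]$. The functions $g_S$ and $g_{S\cap\mathcal J}$ agree on $[\alpha,\beta-\rho]$, and the second vanishes outside $[\alpha-\rho,\beta]$. By (7), $\int_{\mathcal J}g_S\le3\rho$. Thus $\mathrm{OPT}\le2^{-N}$.

On a yes-instance, the function $g_S$ constructed above now has period $3\rho$, mean at least $2/N$, and values in $[-1,1]$. Its integral over an interval $\mathcal J$ is at least $(2/N)\operatorname{length}(\mathcal J)-6\rho$. Thus $\mathrm{OPT}\ge2/N-2^{-N}\ge1/N$.

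**Membership in NEXP.** Choose a grid $\Delta\mathbb Z$ that contains all displacements. Approximate $p$ within $1/(5N)$ in $L^1$ by a rational step function on this grid, with bounded support and at most exponentially many steps. This changes every $I(S)$ by at most $1/(5N)$.

For the step function, all cosets of the grid pose the same optimization problem. So an optimal $S$ is a union of grid intervals, and at most exponentially many of them are within reach of the support. Guess $S$, compute its value exactly, and accept if that value is at least $3/(4N)$. □

## 6 Related Work

The framework and the Good Incentives problem are due to Miller et al. (2019). Their later version (Miller et al., 2020) adds a reduction for the design of cost functions, and contains the Gaussian chain as an example. Their lower bounds concern causal information that the designer lacks. Ours hold when she lacks none.

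The closest hardness results are those of Ahmadi et al. (2022). Their agents also take the cheapest route to acceptance, and they prove NP-hardness of several objectives involving true and false positives for a finite list of agents. Khajehnejad et al. (2019) prove NP-hardness of maximizing the decision-maker's utility. Anagnostides et al. (2026) prove PLS-hardness of finding a locally optimal strategic classifier. In those results the population is part of the input. Here the population is one fixed distribution, and already the sign of the best improvement is undecidable.

Positive results restrict the agents or the rules. Kleinberg and Raghavan (2019) treat one agent with divisible effort. Alon et al. (2020) show that nonlinear mechanisms can help when there are several types of agent. Haghtalab et al. (2020) give approximation algorithms for linear thresholds under Euclidean costs. Theorem 4.1 shows that, for menus, monotonicity alone does not make the search effective.

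Encoding computation in tilings goes back to Wang and to Berger (1966). Wang and Navascués (2017) prove undecidability of the exact energy per site of translation-invariant Hamiltonians. Gottesman and Irani (2009) and Aharonov and Irani (2022) prove NEXP-hardness for translation-invariant problems on grids, where the gap per site is exponentially small. Larsson and Wästlund (2013) obtain undecidability from finite sets of move vectors in heap games.

Lemma 5.1 rests on Ben-Sasson and Viola (2014), and routing values along a fixed network is a standard device in probabilistic proofs (Polishchuk and Spielman, 1994). The step specific to incentives is Lemma 3.1, which recovers arbitrary local rules from individuals who all stop at their first successful action.
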